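\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\begin{document}
\raggedbottom
\title[Critical decay rates with variable delay]{Critical decay rates for null controllability of one-dimensional degenerate parabolic equations with a time-varying delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

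\begin{abstract}
We study how fast the coefficient $c$ of the delayed term must decay for a weakly or strongly degenerate parabolic equation on $(0,1)$, with a bounded potential, to be null controllable at time $T$. The delay $\tau$ is bounded away from zero, and $g(t)=t-\tau(t)$ is increasing and bi-Lipschitz. Controllability was known when $c$ decays faster than every $\exp(-C/(T-t)^4)$ outside the control interval. We show that the decay $\exp(-k/(T-t))$ with $k>L^2/4$ is enough on an uncontrolled interval of intrinsic length $L$, and that $L^2/4$ cannot be lowered. The decay may also take place, at a suitable rate, at any positive time of the orbit $T,g(T),g(g(T)),\dots$ instead of at $T$. We determine the critical rates along this orbit in two settings: continuous space-dependent rates with a nondecreasing delay, and constant rates with a left differentiable delay. If on each uncontrolled interval one rate is supercritical, every $c$ with these rates gives a null controllable system. If on one interval each rate is subcritical somewhere, a generic such $c$ does not. The equality cases are left open. The same results hold for a Dirichlet control at the nondegenerate endpoint.
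\end{abstract}
\maketitle

\section{Introduction}
Let $T>0$, $Q=(0,T)\times(0,1)$ and $\omega=(\alpha,\beta)\Subset(0,1)$. This paper deals with the delayed equation
\begin{equation}\label{sys}
\begin{cases}
y_t=(a(x)y_x)_x+b(t,x)y+c(t,x)y(t-\tau(t),x)+\mathbf 1_\omega u&\text{in }Q,\\
y(t,0)=0\ \text{(WD)}\quad\text{or}\quad(ay_x)(t,0)=0\ \text{(SD)},\\
y(t,1)=0,\\
y(0,\cdot)=y_0,\qquad y=\Theta\ \text{on }(-\tau^*,0)\times(0,1).
\end{cases}
\end{equation}
We also treat the \emph{boundary problem}, in which $u=0$ and the third line is replaced by
\begin{equation}\label{sys-bd}
y(t,1)=v(t),\qquad v\in L^2(0,T).
\end{equation}
The coefficient $a$ is weakly (WD) or strongly (SD) degenerate at $x=0$ in the sense of Section~\ref{sec:hyp}, and $b,c\in L^\infty(Q)$. The data $(y_0,\Theta)$ lie in $M_\tau=L^2(0,1)\times L^2((-\tau^*,0)\times(0,1))$. Either system is \emph{null controllable} if for all such data some $L^2$ control gives $y(T)=0$.

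\begin{hypothesis}[Time-varying delay]\label{hyp:delay}
We have $\tau\in W^{1,\infty}(0,T)$ and $0<\tau_*\le\tau\le\tau^*$, and $g(t)=t-\tau(t)$ satisfies $g'\ge\delta_\tau>0$ almost everywhere.
\end{hypothesis}

For the heat equation with a constant delay, Ammar-Khodja, Bouzidi, Dupaix and Maniar \cite{A5} obtained null controllability when $c$ is flat enough at $T$. They used the Carleman estimate of \cite{FI}, whose weight has an exponent of order $1/(T-t)$. The work closest to ours is that of Ait Benhassi, Fadili and Maniar \cite{AFM}. They proved that \eqref{sys} is null controllable if
\begin{equation}\label{old}
\lim_{t\to T^-}(T-t)^4\ln\|c(t,\cdot)\|_{L^\infty((0,1)\setminus\overline\omega)}=-\infty,
\end{equation}
and they obtained a similar result for the boundary problem.

Related questions arise for equations with memory. Null controllability can then fail \cite{GI}, and it holds for degenerate equations under conditions on the kernel \cite{AF}. A stronger terminal requirement, in which the delay and memory terms must vanish as well, is studied in \cite{JG}.

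We replace the power $4$ in \eqref{old} by $1$, and the limit $-\infty$ by the optimal finite constant. We also show that $c$ need not decay at $T$ at all when $T>\tau(T)$. To our knowledge, the optimal constant and the critical rates below are new also for the heat equation.

The \emph{uncontrolled intervals} of \eqref{sys} are $I=(0,\alpha)$ and $I=(\beta,1)$, with outer endpoints $x_I=0$ and $x_I=1$. On each of them set
\begin{equation}\label{Gamma}
L_I=\int_I\frac{d\xi}{\sqrt{a(\xi)}},\qquad
\rho(x)=\Big|\int_{x_I}^x\frac{d\xi}{\sqrt{a(\xi)}}\Big|,\qquad
\Gamma(x)=\frac{L_I^2-\rho(x)^2}{4}.
\end{equation}
The \emph{orbit} of $T$ is given by $t_0=T$ and $t_{j+1}=g(t_j)$, and $N\ge0$ is the index with $t_{N+1}\le0<t_N$. For $0\le j<N$ put
\[
g_j(r)=t_{j+1}-g(t_j-r),\qquad
\mu_j^-=\liminf_{r\to0^+}\frac{g_j(r)}r,\qquad
\mu_j^+=\limsup_{r\to0^+}\frac{g_j(r)}r .
\]
We measure the decay of $c$ on $I$ by nonnegative \emph{rates} $k_0,\dots,k_N\in C(\overline I)$ and a constant $M>0$:
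\begin{equation}\label{decay}
|c(t,x)|\le M\exp\Big(-\frac{k_j(x)}{t_j-t}\Big)
\quad\text{a.e. in }(\max\{t_{j+1},0\},t_j)\times I,\quad 0\le j\le N.
\end{equation}
The choice $k_j=0$ requires no decay at $t_j$. Finally, define thresholds $H_j^\pm\in C(\overline I)$ by $H_0^\pm=\Gamma$ and
\begin{equation}\label{rec}
\begin{aligned}
H_{j+1}^-&=\max\{\Gamma,\ \mu_j^-(H_j^--k_j)\},\\
H_{j+1}^+&=\text{the least multiple of $\Gamma$ that is }\ge\max\{\Gamma,\ \mu_j^+(H_j^+-k_j)\}.
\end{aligned}
\end{equation}
Hypothesis~\ref{hyp:delay} and one of Hypotheses~\ref{hyp:WD} and~\ref{hyp:SD} are assumed in all statements.

\begin{theorem}[Distributed null controllability]\label{thm:pos}
Suppose that on each uncontrolled interval $I$ the bound \eqref{decay} holds, and that $k_j>H_j^+$ on $\overline I$ for some index $j=j_I\le N$. Then \eqref{sys} is null controllable, with
\[
\|u\|_{L^2((0,T)\times\omega)}\le C\|(y_0,\Theta)\|_{M_\tau}.
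\]
\end{theorem}

\begin{theorem}[Lack of null controllability]\label{thm:neg}
Fix an uncontrolled interval $I$, a constant $M>0$, and rates such that for every $j\le N$ there is $x_j\in I$ with $k_j(x_j)<H_j^-(x_j)$. Let $\mathcal C$ be the set of measurable functions on $(0,T)\times I$ that satisfy \eqref{decay}, with the complete metric of $L^1$. Then $\mathcal C$ contains a dense $G_\delta$ set $\mathcal G$ with the following property. If $c|_{(0,T)\times I}\in\mathcal G$, there is a history $\Theta$ for which no choice of $y_0$ and $u$ gives $y(T)=0$.
\end{theorem}

\begin{theorem}[Boundary control]\label{thm:bd}
Theorems~\ref{thm:pos} and~\ref{thm:neg} hold for the boundary problem \eqref{sys-bd}, with $v$ in place of $u$ and with the single uncontrolled interval $I=(0,1)$, $x_I=0$.
\end{theorem}

The two criteria match in each of the following three situations. By Theorem~\ref{thm:bd}, each corollary has a boundary version.

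\begin{corollary}[Decay at the final time]\label{cor:T}
System \eqref{sys} is null controllable if, on both uncontrolled intervals,
\begin{equation}\label{new}
\limsup_{t\to T^-}\,(T-t)\ln\|c(t,\cdot)\|_{L^\infty(I)}<-\frac{L_I^2}{4}.
\end{equation}
Conversely, for all $a,b,\tau,T$, each $I$ and each $0\le k<L_I^2/4$, null controllability fails for some $c$ that vanishes outside $I$ and satisfies $|c|\le e^{-k/(T-t)}$.
\end{corollary}
\begin{proof}
Take $k_0$ constant and $k_j=0$ for $j\ge1$. For the converse, note that $H_j^-\ge\Gamma>0$ in $I$, and take $k_0=k$ and $M=e^{-k/\tau_*}$.
\end{proof}

\begin{corollary}[Constant or nondecreasing delay]\label{cor:mono}
Let $\tau$ be nondecreasing. Under \eqref{decay}, system \eqref{sys} is null controllable if on each $I$ some rate satisfies $k_j>\Gamma$ on $\overline I$. If on one $I$ every rate is smaller than $\Gamma$ at some point, null controllability fails for generic $c\in\mathcal C$.
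\end{corollary}
\begin{proof}
Here $\mu_j^\pm\le1$, so $H_j^\pm=\Gamma$ for all $j$.
\end{proof}

\begin{corollary}[Constant rates]\label{cor:const}
Suppose that the rates are constants on each $I$ and that $g$ has a left derivative $\mu_j$ at $t_j$ for $j<N$. Set
\[
\kappa_0=L_I^2/4,\qquad \kappa_{j+1}=\max\{L_I^2/4,\ \mu_j(\kappa_j-k_j)\}.
\]
Under \eqref{decay}, system \eqref{sys} is null controllable if on each $I$ one has $k_j>\kappa_j$ for some $j$. If on one $I$ one has $k_j<\kappa_j$ for all $j$, null controllability fails for generic $c\in\mathcal C$.
\end{corollary}
\begin{proof}
By induction, $\max H_j^+=H_j^-(x_I)=\kappa_j$.
\end{proof}

\begin{remark}[Examples and limits]
(i) For $a(x)=x^\gamma$ with $0<\gamma<2$ and a boundary control, $\Gamma(x)=(1-x^{2-\gamma})/(2-\gamma)^2$. The critical constant in \eqref{new} is then $(2-\gamma)^{-2}$.

(ii) Let $\tau<T$ be constant and $k>\max_I L_I^2/4$. Then $c(t)=\exp(-k/|T-\tau-t|)$ gives a null controllable system, although $c(T)>0$.

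(iii) The points $x_j$ in Theorem~\ref{thm:neg} need not coincide. Explicit uncontrollable coefficients are given in Proposition~\ref{prop:explicit}.

(iv) We do not decide the equality cases. If the rates depend on $x$ and some $\mu_j^+>1$, or if some $\mu_j^-<\mu_j^+$, then $H_j^-$ and $H_j^+$ may differ. We make no claim between them.
\end{remark}

The function $\Gamma$ comes from Dard\'e and Ervedoza \cite{DE}. For $a=1$, $b=0$ and no delay, they proved an observability inequality with the limiting weight $e^{-\Gamma/t}$ and controlled sources of that size. We adapt their computation to degenerate coefficients and perturb the weight in both directions. A slightly more concave weight gives controlled trajectories whose decay can be passed from one time of the orbit to the next.

A slightly less concave weight lets us correct the complex Gaussian of Ervedoza and Zuazua \cite{EZ} into very large adjoint solutions. This use of a Carleman estimate follows H\"ormander's $L^2$ method \cite{Hor} and the construction of complex geometrical optics solutions \cite{KSU}. We then carry these solutions along the orbit by choosing $c$, with the help of a Runge approximation proved by duality as in \cite{Lax}.

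Section~\ref{sec:hyp} fixes the setting. Theorems~\ref{thm:pos}, \ref{thm:neg} and~\ref{thm:bd} are proved in Sections~\ref{sec:pos}, \ref{sec:neg} and~\ref{sec:bd}. All functions are real valued. Without a subscript, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product in all the variables present. The value of $C$ may change between occurrences.

\section{Degeneracy hypotheses and notation}\label{sec:hyp}
Our assumptions on $a$ are those of \cite{ACF,AFM}. In both cases $a(0)=0$, $a>0$ on $(0,1]$, and $xa'\le K_aa$ on $(0,1]$.

\begin{hypothesis}[Weak degeneracy]\label{hyp:WD}
$a\in C([0,1])\cap C^1((0,1])$ and $K_a\in[0,1)$.
\end{hypothesis}

\begin{hypothesis}[Strong degeneracy]\label{hyp:SD}
$a\in C^1([0,1])$ and $K_a\in[1,2)$. In addition, $a(x)/x^\vartheta$ is nondecreasing near $0$ for some $\vartheta\in(1,K_a]$ if $K_a>1$, and for some $\vartheta\in(0,1)$ if $K_a=1$.
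\end{hypothesis}

Since $x^{K_a}/a$ is nondecreasing, $a(x)\ge a(1)x^{K_a}$. Hence
\begin{equation}\label{a-facts}
a^{-1/2}\in L^1,\qquad \lim_{x\to0}\frac{x}{\sqrt{a(x)}}=0,\qquad xa'\le Ka\ \text{ near $0$, for some }K<2.
\end{equation}

Let $H_a^1$ be the space of $z\in L^2(0,1)\cap AC_{\rm loc}((0,1])$ with $\sqrt a\,z_x\in L^2$ and $z(1)=0$, and with $z(0)=0$ in the WD case. Its dual is $H_a^{-1}$. The operator $Az=(az_x)_x$ is defined on those $z\in H^1_a$ with $az_x\in H^1(0,1)$, and with $(az_x)(0)=0$ in the SD case. It is self-adjoint and nonpositive, with form domain $H_a^1$. We put
\[
\cW(s,s')=H^1(s,s';L^2(0,1))\cap L^2(s,s';D(A)).
\]
Elements of this space are continuous in time with values in $H_a^1$.

The variable $r$ is the time remaining before a point of the orbit. For a bounded potential $b_0(r,x)$ we write
\[
P=\partial_r-A-b_0,\qquad P^*=-\partial_r-A-b_0 .
\]
We write $P_j$ when $b_0(r,x)=b(t_j-r,x)$, with $b$ extended by zero. Thus $P_j^*$ is the undelayed operator of the state equation in the variable $r=t_j-t$.

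A \emph{cutoff} is a smooth function $\chi=\zeta(r)\chi_0(x)$ with $\chi_0$ constant near $0$ and near $1$. The commutator
\[
[P,\chi]z=\chi_rz-2a\chi_xz_x-(a\chi_x)_xz
\]
is bounded from $L^2(H_a^1)$ to $L^2$ and from $L^2$ to $L^2(H_a^{-1})$, and so is $[P^*,\chi]$.

Arguments about a single uncontrolled interval are written for $I=(0,\alpha)$. Near the outer endpoint they use only \eqref{a-facts}, so they apply to $(\beta,1)$ after the reflection $x\mapsto1-x$. We extend $\Gamma$ beyond $\alpha$ by formula \eqref{Gamma}.

\section{Distributed control}\label{sec:pos}
\subsection{Well-posedness and known results}
We use four known facts.

\smallskip
\noindent\textbf{(F1)} The equation $Pz=f$, with $f\in L^2(H_a^{-1})$ and an initial datum in $L^2$, has a unique \emph{energy solution} in $C(L^2)\cap L^2(H^1_a)$. If $f\in L^2$ and the datum is in $H^1_a$, the solution is in $\cW$. In both cases it depends continuously on the data. System \eqref{sys} also has a unique energy solution. Its norm is bounded in terms of $(y_0,\Theta,u)$, with a constant that depends on $\tau$ only through $\tau_*,\tau^*,\delta_\tau$ \cite[Proposition~3.1]{AFM}.

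\smallskip
\noindent\textbf{(F2)} When $c=0$, system \eqref{sys} is null controllable on every time interval, with a control bounded by a constant times the $L^2$ norm of the initial state \cite{ACF}.

\smallskip
\noindent\textbf{(F3)} Let $Pz=0$ in $Q_R=(s-R^2,s)\times(\xi-R,\xi+R)$, where the spatial interval stays in a fixed compact subset of $(0,1)$. Then
\[
R^{3/2}\sup_{Q_{R/2}}|z|+R^2[z]_{C^{1/4}(\overline{Q_{R/2}})}\le C\|z\|_{L^2(Q_R)},
\]
where $C$ depends on $b_0$ only through $\|b_0\|_\infty$. This follows from the interior $W^{2,1}_2$ estimate, the parabolic Sobolev embedding in one space dimension, and scaling \cite{LSU}. The same holds for $P^*$ with time reversed.

\smallskip
\noindent\textbf{(F4)} Let $y\in C([0,s];L^2)\cap L^2(0,s;H^1_a)$ satisfy $P^*y=0$ in $(0,s)\times J_0$, where $J_0\subset(0,1)$ is an open interval. If $y(0,\cdot)$ vanishes on a nonempty open subset of $J_0$, then it vanishes on $J_0$. This follows by iterating the two-sphere one-cylinder inequality of \cite[Theorem~2]{EFV}, which holds for Lipschitz leading coefficients and bounded lower order terms.

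\subsection{Carleman estimates}
Let $\ell\le1$ be such that $a$ is positive and $C^1$ on $(0,\ell]$. To a function $h\in C([0,\ell])\cap C^2((0,\ell])$ we associate
\[
m=-ah',\qquad q=2m'-\frac{ma'}a=2\sqrt a\,\Big(\frac m{\sqrt a}\Big)' .
\]
In the coordinate $\rho$ one has $q=-2h_{\rho\rho}$. Thus $h=\Gamma$ gives $q=1$.

\begin{definition}[Weights]\label{def:weight}
The function $h$ is a \emph{weight of sign} $\pm$ if
\begin{enumerate}
\item[(a)] $m\in C^2([0,\ell])$ and $m(x)=sx$ near $0$, with $s>0$ for the sign $+$ and $s=0$ for the sign $-$;
\item[(b)] $\inf\pm(q-1)>0$;
\item[(c)] $\inf(h+2m^2/a)>0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:weights}
Let $\lambda>0$ with $\lambda\ne1$, and let $\delta\in\mathbb R$ and $\eta>0$. There is a function $h$ satisfying {\rm(a)} and {\rm(b)}, with the sign of $\lambda-1$, such that
\[
|h-\lambda\Gamma-\delta|+\big|m/\sqrt a-\lambda\rho/2\big|\le\eta\quad\text{on }(0,\ell].
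\]
\end{lemma}
\begin{proof}
Take $s=\lambda/(2-K)$ if $\lambda>1$, and $s=0$ if $\lambda<1$. The choice $m=sx$ gives $q_s=s(2-xa'/a)$. Near $0$, this is at least $\lambda$ in the first case, and it is zero in the second. For small $\xi>0$, let $0\le\chi_0\le1$ be smooth, equal to $1$ on $[0,\xi]$ and to $0$ beyond $2\xi$. Set
\[
\tilde q=\chi_0q_s+(1-\chi_0)\lambda,\qquad
\tilde m(x)=\frac{\sqrt{a(x)}}2\int_0^x\frac{\tilde q}{\sqrt a}.
\]
Then $\pm(\tilde q-1)\ge|\lambda-1|$. We have $q_s/\sqrt a=(2sx/\sqrt a)'$, so \eqref{a-facts} gives $\tilde m=sx$ on $[0,\xi]$. Therefore $\tilde m\in C^1([0,\ell])$ and
\[
\Big|\frac{\tilde m}{\sqrt a}-\frac{\lambda\rho}2\Big|
\le\frac{2s\xi}{\sqrt{a(2\xi)}}+\frac\lambda2\rho(2\xi)\longrightarrow0\qquad(\xi\to0).
\]
Fix $\xi$ small. Approximate $\tilde m$ in $C^1$ by a function $m\in C^2$ that equals $\tilde m$ on $[0,\xi/2]$. A close enough approximation satisfies (b). Finally put $h(x)=\lambda\Gamma(0)+\delta-\int_0^xm/a$. Then $|h-\lambda\Gamma-\delta|\le\rho(\ell)\sup|m/\sqrt a-\lambda\rho/2|$.
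\end{proof}

For $r_0>0$ let $\Sigma=(0,r_0)\times(0,\ell)$. Let $\cD$ be the set of functions in $\cW(0,r_0)$ with compact support in $(0,r_0)\times[0,\ell)$.

\begin{theorem}[Carleman estimates]\label{thm:carleman}
Let $h$ be a weight. There are $r_0,C>0$, depending on $b_0$ only through an upper bound for $\|b_0\|_\infty$, such that for all $z\in\cD$
\begin{align*}
\|r^{-3/2}e^{-h/r}z\|&\le C\|e^{-h/r}Pz\|&&\text{if $h$ has sign }+,\\
\|r^{-3/2}e^{h/r}z\|&\le C\|e^{h/r}P^*z\|&&\text{if $h$ has sign }-.
\end{align*}
\end{theorem}
\begin{proof}
The functions $\sqrt a\,h'$ and $(ah')'$ are bounded, and $ah'=-sx$ near $0$. Hence multiplication by $e^{\pm h/r}$ preserves $\cD$. Put $V=h+m^2/a$, which is bounded, and
\[
S=-A-\frac V{r^2},\qquad \Lambda=\partial_r+\frac{2m\partial_x+m'}r .
\]
Then
\[
e^{-h/r}(\partial_r-A)e^{h/r}=S+\Lambda,\qquad e^{h/r}(-\partial_r-A)e^{-h/r}=S-\Lambda .
\]
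Let $w\in\cD$. Integration by parts and the identity $mV'=(q-1)m^2/a$ give
\begin{align*}
\langle Sw,w_r\rangle&=-\iint\frac{Vw^2}{r^3},\\
\Big\langle-\frac{Vw}{r^2},\frac{2mw_x+m'w}r\Big\rangle&=-\iint\frac{V(mw^2)_x}{r^3}=\iint(q-1)\frac{m^2w^2}{ar^3},\\
\Big\langle-Aw,\frac{2mw_x}r\Big\rangle&=-\iint\frac m{ar}\big((aw_x)^2\big)_x=\iint(q-m')\frac{aw_x^2}r,\\
\Big\langle-Aw,\frac{m'w}r\Big\rangle&=\iint\frac{m'aw_x^2+m''aww_x}r .
\end{align*}
The first and last lines use only the form of $A$. To justify the two others, integrate over $x>\xi$. The boundary terms are bounded by $C\xi\int(aw_x^2+w^2)(r,\xi)\,dr$. This tends to zero along a sequence $\xi\to0$, because $aw_x^2+w^2$ is integrable. The integrals containing $q$ converge by monotone convergence, since $q-1$ has a constant sign.

Set $e=aw_x^2/r+m^2w^2/(ar^3)$ and $E=\iint e$. We have
\[
\langle Sw,w/r\rangle=\iint\Big(\frac{aw_x^2}r-\frac{Vw^2}{r^3}\Big),
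\]
and consequently
\begin{align}
\langle Sw,\Lambda w\rangle&=\iint(q-1)e+\langle Sw,w/r\rangle+\iint\frac{m''aww_x}r,\label{id1}\\
\iint\Big(h+\frac{2m^2}a\Big)\frac{w^2}{r^3}&=E-\langle Sw,w/r\rangle.\label{id2}
\end{align}
Let $r_0\le1$. Since $\|w/r\|\le\sqrt{r_0}\,\|r^{-3/2}w\|$, condition (c) and \eqref{id2} yield
\[
\|r^{-3/2}w\|^2\le C(E+\|Sw\|^2).
\]
Hence the last two terms in \eqref{id1} are bounded by $C\sqrt{r_0}\,(E+\|Sw\|^2)$. With $\nu=\inf\pm(q-1)$ and $r_0$ small, we get
\begin{align*}
\|(S\pm\Lambda)w\|^2&\ge\|Sw\|^2\pm2\langle Sw,\Lambda w\rangle\\
&\ge\|Sw\|^2+2\nu E-C\sqrt{r_0}\,(E+\|Sw\|^2)\ge C^{-1}\|r^{-3/2}w\|^2 .
\end{align*}
The term $\|b_0w\|\le r_0^{3/2}\|b_0\|_\infty\|r^{-3/2}w\|$ is absorbed by reducing $r_0$.
\end{proof}

\subsection{Solvability in weighted spaces}
\begin{lemma}\label{lem:solve}
Let $h$ and $r_0$ be as in Theorem~\ref{thm:carleman}.
\begin{enumerate}
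\item[(i)] If $h$ has sign $+$ and $e^{h/r}f\in L^2(\Sigma)$, then $P^*Y=f$ has a solution in $\Sigma$ with $\|e^{h/r}Y\|\le C\|r^{3/2}e^{h/r}f\|$.
\item[(ii)] If $h$ has sign $-$ and $e^{-h/r}f\in L^2(\Sigma)$, then $PZ=f$ has a solution in $\Sigma$ with $\|e^{-h/r}Z\|\le C\|r^{3/2}e^{-h/r}f\|$.
\end{enumerate}
In both cases, the product of the solution with any cutoff compactly supported in $(0,r_0)\times[0,\ell)$ belongs to $\cD$.
\end{lemma}
\begin{proof}
We prove (ii); the proof of (i) is symmetric. By Theorem~\ref{thm:carleman}, the functional $e^{h/r}P^*z\mapsto\langle f,z\rangle$, $z\in\cD$, has norm at most $C\|r^{3/2}e^{-h/r}f\|$. Represent it by an element $e^{-h/r}Z$ of $L^2(\Sigma)$ with the same norm. Then $\langle Z,P^*z\rangle=\langle f,z\rangle$ for all $z\in\cD$.

Let $\chi$ be a cutoff as in the statement. Take $z=\chi w$ with $w\in\cW(0,r_0)$ and $w(r_0)=0$. This shows that $\chi Z$ solves
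\[
P(\chi Z)=\chi f+[P,\chi]Z\in L^2(H_a^{-1})
\]
by transposition, with zero initial datum. Since $P^*w$ ranges over all of $L^2$, $\chi Z$ is the energy solution. This holds for every such $\chi$, so the right-hand side is in fact in $L^2$. Now (F1) gives $\chi Z\in\cD$.
\end{proof}

\begin{lemma}[Flat trajectories]\label{lem:flat}
Let $\lambda\ge1$, and let $k\in C(\overline I)$ satisfy $k>\lambda\Gamma$ on $\overline I$. There are $\delta,\eps_0,C>0$ with the following property. If $\eps\le\eps_0$ and $e^{k/r}f\in L^2((0,\eps)\times I)$, there is $Y\in\cW(0,\eps)$ such that $P^*Y=f$ on $(0,\eps)\times I$, $Y=0$ on the other uncontrolled interval, $Y(0)=0$, and
\[
\|Y\|_{\cW(0,\eps)}+\|e^{(\lambda\Gamma+\delta)/r}Y\|_{L^2((0,\eps)\times I)}\le C\|e^{k/r}f\|_{L^2((0,\eps)\times I)}.
\]
\end{lemma}
\begin{proof}
Choose $\delta>0$ with $k\ge\lambda\Gamma+3\delta$ on $\overline I$. Then choose $\ell\in(\alpha,\beta)$ with $\lambda\Gamma>-\delta$ on $[0,\ell]$. Lemma~\ref{lem:weights}, used with a parameter slightly larger than $\lambda$, gives $h$ with
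\[
0<\lambda\Gamma+\delta\le h\le\lambda\Gamma+3\delta\quad\text{on }[0,\ell].
\]
Thus $h$ is a weight of sign $+$, and $h\le k$ on $I$. Put $\eps_0=r_0/2$, extend $f$ by zero, and let $\tilde Y$ be given by Lemma~\ref{lem:solve}(i). Since $h>0$, the norms of $\tilde Y$ and $f$ in $L^2(\Sigma)$ are at most $C\|e^{k/r}f\|$.

Let $\chi$ be a cutoff compactly supported in $[0,r_0)\times[0,\ell)$. On each interval $(\sigma,r_0)$ with $\sigma>0$, the function $\chi\tilde Y$ solves $P^*(\chi\tilde Y)=\chi f+[P^*,\chi]\tilde Y$ and vanishes at $r_0$. By (F1) it is bounded in $L^2(H^1_a)$, uniformly in $\sigma$. Applying this first to a larger cutoff, we see that the right-hand side is bounded in $L^2$. Hence $\|\chi\tilde Y\|_{\cW(0,r_0)}\le C\|e^{k/r}f\|$.

Take $\chi=1$ on $[0,\eps_0]\times\overline I$ and $Y=\chi\tilde Y$. The function $Y$ is continuous at $r=0$ with values in $L^2$, and $e^{(\min h)/r}Y\in L^2$. Therefore $Y(0)=0$.
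\end{proof}

\subsection{Proof of distributed null controllability}
\begin{proof}[Proof of Theorem~\ref{thm:pos}]
By homogeneity we may assume $\|(y_0,\Theta)\|_{M_\tau}\le1$.

\medskip
\noindent\textbf{Step A: Choice of the parameters.}
For each $I$ we define continuous functions $\tilde k_j>H_j^+$ on $\overline I$, for $j=j_I,\dots,0$. Each $H_j^+$ equals $\lambda\Gamma$ for some $\lambda\ge1$, so Lemma~\ref{lem:flat} associates a number $\delta_j>0$ with $\tilde k_j$, $H_j^+$ and $P_j$. Start with $\tilde k_{j_I}=k_{j_I}$. For $j<j_I$, \eqref{rec} gives $k_j+H_{j+1}^+/\mu_j^+\ge H_j^+$. We can therefore choose $\hat\mu_j>\mu_j^+$ so close to $\mu_j^+$ that
\[
\tilde k_j:=k_j+\frac{H_{j+1}^++\delta_{j+1}}{\hat\mu_j}>H_j^+\quad\text{on }\overline I.
\]
Let $n=\max_Ij_I$. Fix $\eps<\min\{\tau_*,t_n\}$ so small that Lemma~\ref{lem:flat} applies in all these cases, and that $g_j(r)\le\hat\mu_jr$ for $r<\eps$ and $j<j_I$.

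The control will vanish outside the disjoint windows $(t_j-\eps,t_j)$, $j=n,\dots,0$. We construct it window by window, forward in time, so that $\|u\|\le C$ and
\begin{equation}\label{ind}
\big\|e^{(H_j^++\delta_j)/r}\,y(t_j-r)\big\|_{L^2((0,\eps)\times I)}\le C\qquad\text{whenever }j\le j_I .
\end{equation}

\medskip
\noindent\textbf{Step B: The delayed source.}
Suppose that $u$ has been constructed up to time $t_j-\eps$. Since $\eps<\tau_*$, the source
\[
f(r,x)=c(t_j-r,x)\,y(g(t_j-r),x),\qquad 0<r<\eps,
\]
is already determined. By (F1) and $g'\ge\delta_\tau$ we have $\|f\|\le C$. We claim that
\[
\|e^{\tilde k_j/r}f\|_{L^2((0,\eps)\times I)}\le C\qquad\text{if }j\le j_I .
\]
For $j=j_I$ this follows from \eqref{decay}. For $j<j_I$ we have
\[
e^{\tilde k_j/r}|f(r)|\le M e^{(H_{j+1}^++\delta_{j+1})/g_j(r)}\,|y(t_{j+1}-g_j(r))|\quad\text{on }I.
\]
Substitute $r'=g_j(r)$. Where $r'<\eps$ we use \eqref{ind} at level $j+1$, and where $r'\ge\eps$ the weight is bounded. This proves the claim.

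\medskip
\noindent\textbf{Step C: The control on the window.}
If $j\le j_I$, let $Y_I$ be given by Lemma~\ref{lem:flat}. If $j>j_I$, solve $P_j^*Y=f$ with $Y(\eps)=0$. In this case let $Y_I$ be the product of $Y$ with a smooth function of $x$ that equals $1$ on $I$ and $0$ on the other uncontrolled interval. Then $\bar y(t)=\sum_IY_I(t_j-t)$ satisfies
\[
\bar y_t-A\bar y-b\bar y=f(t_j-t)+\mathbf 1_\omega\bar u,\qquad \|\bar y\|_{\cW}+\|\bar u\|\le C.
\]
By (F2), some control $u'$ with $\|u'\|\le C$ steers the undelayed equation from $(y-\bar y)(t_j-\eps)$ to zero at time $t_j-\eps/2$. Extend $u'$ by zero, and take $u=\bar u+u'$ on the window. Then $y=\bar y$ on $[t_j-\eps/2,t_j]$. Estimate \eqref{ind} follows from Lemma~\ref{lem:flat}, because the weight is bounded for $r\ge\eps/2$.

On the last window $j=0\le j_I$ for both intervals. Hence $y(T)=\sum_IY_I(0)=0$.
\end{proof}

\begin{remark}
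Under \eqref{new} only the last window is used. The cost then depends on $\tau$ only through $\tau_*,\tau^*,\delta_\tau$, as it does in \cite{AFM}.
\end{remark}

\section{Lack of null controllability}\label{sec:neg}
In this section $I=(0,\alpha)$, and $\alpha=1$ is allowed. For $0<\eps<1$, let $\cZ_\eps$ be the set of $Z\in\cW(0,\infty)$ with compact support in $[0,\eps)\times[0,\alpha)$.

\subsection{Adjoint solutions with peaks}
\begin{definition}[Peaks]
A function $Z$ has a \emph{$(\theta,p,\eps)$-peak at} $x_*\in I$ if $|Z|\ge e^{\theta/R}$ on some square
\[
B=(R,R+R^p)\times(\xi,\xi+R^p)\subset(0,\eps)\times(x_*-\eps,x_*+\eps),\qquad R>0.
\]
\end{definition}
This property persists when $p$ or $\eps$ is increased.

\begin{lemma}\label{lem:peak}
Let $X\subset I$ be finite, $0<\theta<\min_X\Gamma$ and $0<\eps<1$. There is $Z\in\cZ_\eps$ with $\|PZ\|\le\eps$ and with a $(\theta,9,\eps)$-peak at every point of $X$.
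\end{lemma}
\begin{proof}
Choose $\lambda\in(1/2,1)$ and $\delta<0$ with $\lambda\Gamma+\delta>\theta$ on $X$. Then
\[
\lambda\Gamma+\delta+\lambda^2\rho^2/2\ge\lambda L_I^2/4+\delta>0.
\]
Lemma~\ref{lem:weights} with $\ell=\alpha$ and $\eta$ small therefore gives a weight $h$ of sign $-$ such that $h>\theta$ on $X$ and $h(\alpha)<0$.

Let $R>0$ be small. Let $\tilde P$ be the operator with potential $b_0(r-R^2,x)$, taken to be zero for $r<R^2$. The number $r_0$ of Theorem~\ref{thm:carleman} and all constants below are independent of $R$.

\medskip
\noindent\textbf{Step A: An approximate solution.}
In the coordinate $\rho$, the function $h+\rho^2/4$ has second derivative $(1-q)/2$, which lies between two positive constants. Fix $x_*\in X$ and put $\rho_*=\rho(x_*)$. Define $\phi$ by requiring that $\phi+\rho^2/4$ be the tangent line of $h+\rho^2/4$ at $\rho_*$. Then
\begin{equation}\label{tangent}
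C^{-1}(\rho-\rho_*)^2\le h-\phi\le C(\rho-\rho_*)^2 .
\end{equation}
Since $\phi(\rho_*)>0$, we can write $\phi=(\sigma^2-(\rho-\rho_1)^2)/4$ with $\sigma>0$ and $\rho_1\in\mathbb R$. The function
\[
G_*=\operatorname{Re}\exp\Big(-\frac{(\rho-\rho_1-i\sigma)^2}{4r}\Big)=e^{\phi/r}\cos\frac{\sigma(\rho-\rho_1)}{2r}
\]
satisfies $(\partial_r-\partial_\rho^2)G_*=G_*/(2r)$ and $|\partial_\rho G_*|\le Ce^{\phi/r}/r$. Note also that
\[
A=\partial_\rho^2+\frac{a'}{2\sqrt a}\,\partial_\rho,
\]
and that the last coefficient is locally bounded in $I$.

Take $\zeta\in C_c^\infty(1,4)$ equal to $1$ on $[2,3]$. Take functions $\chi_*\in C_c^\infty(I)$ with disjoint supports, each equal to $1$ near $x_*$. Put $z^0=\zeta(r/R)\sum_{x_*\in X}\chi_*G_*$. By \eqref{tangent},
\[
e^{-h/r}\big(|z^0|+R|\tilde Pz^0|\big)\le C\,\mathbf 1_{(R,4R)}(r)\sum_{x_*\in X}e^{-(\rho-\rho_*)^2/(CR)}.
\]
Hence
\[
\|e^{-h/r}z^0\|\le CR^{3/4},\qquad\|r^{3/2}e^{-h/r}\tilde Pz^0\|\le CR^{5/4}.
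\]
Let $\Sigma_*=(2R,3R)\times\{|\rho-\rho_*|<\sqrt R\}$. On this set $(h-\phi)/r\le C$, and the cosine has period $O(R)$ in $\rho$. Therefore $\|e^{-h/r}z^0\|_{L^2(\Sigma_*)}\ge C^{-1}R^{3/4}$.

\medskip
\noindent\textbf{Step B: Correction.}
Lemma~\ref{lem:solve}(ii) gives $z^1$ with $\tilde Pz^1=-\tilde Pz^0$ and $\|e^{-h/r}z^1\|\le CR^{5/4}$. For small $R$, the function $z=z^0+z^1$ satisfies $\tilde Pz=0$ in $\Sigma$ and
\begin{equation}\label{twosided}
C^{-1}R^{3/4}\le\|e^{-h/r}z\|_{L^2(\Sigma_*)}\le\|e^{-h/r}z\|_{L^2(\Sigma)}\le CR^{3/4}.
\end{equation}
Since $|\Sigma_*|\le CR^{3/2}$, there is a point $(r_*,\xi)\in\Sigma_*$ with $|z(r_*,\xi)|\ge C^{-1}e^{h(\xi)/r_*}$.

The oscillation of $h/r$ on $\{|r-r_*|<R^2,\ |x-\xi|<R\}$ is bounded. Apply (F3) with $s=r_*+R^2/8$. By \eqref{twosided}, the $C^{1/4}$ seminorm of $z$ on $Q_{R/2}$ is at most $CR^{-2}e^{h(\xi)/r_*}$. Since $R^{-2}R^{9/4}\to0$, for small $R$ we obtain
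\begin{equation}\label{big}
|z|\ge C^{-1}e^{h(\xi)/r_*}\quad\text{on }(r_*,r_*+(3R)^9)\times(\xi,\xi+(3R)^9).
\end{equation}

\medskip
\noindent\textbf{Step C: Truncation.}
Since $h(\alpha)<0$, there are $\eta_1>0$ and an open interval $J_1\Subset I$, to the right of $X$, on which $h\le-\eta_1$. Fix a cutoff $\chi=\zeta_1(r)\chi_0(x)$ as follows. The function $\zeta_1$ equals $1$ near $0$ and is supported in $[0,\min\{\eps,r_0/2\})$. The function $\chi_0$ passes from $1$ to $0$, and $\chi_0'$ is supported in $J_1$. Put
\[
Z(r,x)=\chi(r,x)\,z(r+R^2,x).
\]
Then $Z\in\cZ_\eps$ and $PZ=[P,\chi]\,z(\cdot+R^2)$. Caccioppoli's inequality gives
\begin{align*}
\|\chi_0'z_x\|_{L^2((R^2,r_0)\times I)}
&\le C\|z\|_{L^2((0,r_0)\times J_1)}+CR^{-1}\|z\|_{L^2((R^2/2,R^2)\times J_1)}\\
&\le C\|e^{\eta_1/r}z\|_{L^2((0,r_0)\times J_1)}.
\end{align*}
On the support of $\zeta_1'$, the function $e^{h/(r+R^2)}$ is bounded independently of $R$. Thus \eqref{twosided} gives $\|PZ\|\le CR^{3/4}$, which is at most $\eps$ for small $R$.

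Finally put $R'=r_*-R^2\in(R,3R)$. As $R\to0$ we have $r_*/R'\to1$ and $h(\xi)\to h(x_*)>\theta$. For small $R$, \eqref{big} therefore shows that $|Z|\ge e^{\theta/R'}$ on the square with lower left corner $(R',\xi)$ and side $(R')^9$.
\end{proof}

\subsection{Removal of the initial datum}
An adjoint state can be prescribed freely only at time $T$. At the other times of the orbit it has to be created by the delay term. The next lemma shows that finitely many nearly pointwise sources, located in any given interval, are enough for this.

\begin{lemma}\label{lem:runge}
Let $Z\in\cZ_\eps$, let $J\Subset I$ be a nonempty open interval, and let $0<r_1<\eps$ and $\eta>0$. There are distinct points $\xi_1,\dots,\xi_n\in J$, numbers $\gamma_1,\dots,\gamma_n$, and $\eps'>0$ with the following property. For any nonempty open rectangles $B_l\subset(0,\eps')\times(\xi_l-\eps',\xi_l+\eps')$ there is $\tilde Z\in\cZ_\eps$ such that
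\[
\tilde Z(0)=0,\qquad \tilde Z=Z\ \text{ for }r\ge r_1,\qquad
\Big\|P\tilde Z-PZ-\sum_l\frac{\gamma_l}{|B_l|}\mathbf 1_{B_l}\Big\|\le\eta .
\]
\end{lemma}
\begin{proof}
Choose $\alpha_1<\alpha$ with $\overline J\cup\operatorname{supp}Z(0)\subset[0,\alpha_1)$. Let $\chi$ be a cutoff equal to $1$ on $[0,r_1/2]\times[0,\alpha_1]$ and compactly supported in $[0,r_1)\times[0,\alpha)$. Put $\mathcal H=L^2((0,r_1)\times(0,1))$, and consider $\mathcal K=[P,\chi]:L^2(0,r_1;H_a^1)\to\mathcal H$.

For $\psi\in\mathcal H$, let $y_\psi$ be the energy solution of $P^*y_\psi=\mathcal K^*\psi$ with $y_\psi(r_1)=0$. For every $U\in\cW(0,r_1)$,
\begin{equation}\label{dualK}
\langle\mathcal KU,\psi\rangle=\langle PU,y_\psi\rangle+\langle U(0),y_\psi(0)\rangle .
\end{equation}
We have $P^*y_\psi=0$ in $(0,r_1/2)\times(0,\alpha_1)$. By (F1) and (F3), the map $\psi\mapsto y_\psi$ is bounded from $\mathcal H$ to $C^{1/4}([0,r_1/4]\times\overline J)$. Hence there are a continuous map $\Phi:[0,r_1/4]\times\overline J\to\mathcal H$ and an element $\Phi_0\in\mathcal H$ such that
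\[
y_\psi(r,x)=\langle\Phi(r,x),\psi\rangle,\qquad\langle Z(0),y_\psi(0)\rangle=\langle\Phi_0,\psi\rangle .
\]
Suppose that $\psi\perp\Phi(0,x)$ for all $x\in J$. Then $y_\psi(0)=0$ on $J$, hence on $(0,\alpha_1)$ by (F4), and so $\psi\perp\Phi_0$. Thus $\Phi_0$ lies in the closed span of these vectors. Choose $\xi_l$ and $\gamma_l$ with
\[
\Big\|\Phi_0-\sum_l\gamma_l\Phi(0,\xi_l)\Big\|\le\eta/2 .
\]

Let $F=\sum_l\gamma_l|B_l|^{-1}\mathbf 1_{B_l}$. If $\eps'$ is small, then for every choice of the rectangles $F$ is supported in $[0,r_1/4]\times J$, and the continuity of $\Phi$ gives $\|\iint F\Phi\,dx\,dr-\Phi_0\|\le\eta$. Let $U\in\cW(0,r_1)$ solve $PU=F$ with $U(0)=-Z(0)$. By \eqref{dualK}, $\mathcal KU=\iint F\Phi\,dx\,dr-\Phi_0$. The function $\tilde Z=Z+\chi U$ satisfies $P\tilde Z=PZ+F+\mathcal KU$ and has the required properties.
\end{proof}

\subsection{Propagation along the orbit}
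For $j<N$ and a function $F$ supported near $r=0$, define $\cT_jF$ by
\[
(\cT_jF)(g_j(r),x)=F(r,x)/g_j'(r),
\]
extended by zero. By a change of variables,
\begin{equation}\label{transfer}
\langle y(g(t_j-\cdot)),F\rangle=\langle y(t_{j+1}-\cdot),\cT_jF\rangle .
\end{equation}

\begin{definition}[Chains]
An \emph{$\eps$-chain up to level $j$} consists of $Z_0,\dots,Z_j\in\cZ_\eps$ and bounded measurable functions $d_0,\dots,d_{j-1}$ on $(0,\eps)\times I$ such that $\|P_0Z_0\|\le\eps$ and
\[
Z_{i+1}(0)=0,\qquad\|P_{i+1}Z_{i+1}-\cT_i(d_iZ_i)\|\le\eps\qquad(0\le i<j).
\]
It is \emph{admissible} if $|d_i(r,x)|\le Me^{-k_i(x)/r}$ for all $i<j$.

Let $J\Subset I$ be an open interval and $\theta>0$. Property $\cP_j(J,\theta)$ means the following: for every finite $X\subset J$ and every small $\eps>0$, there is an admissible $\eps$-chain up to level $j$ in which $Z_j$ has a $(\theta,9+j,\eps)$-peak at each point of $X$.
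\end{definition}
After extension by zero, an $\eps$-chain is also a chain for larger values of $\eps$. Property $\cP_j(J,\theta)$ passes to subintervals of $J$.

\begin{lemma}\label{lem:step}
Let $j<N$. Suppose that $\cP_j(J,\theta)$ holds with $\theta>\bar k:=\max_{\overline J}k_j$. Then:
\begin{enumerate}
\item[(i)] $\cP_{j+1}(J,\theta')$ holds if $0<\theta'<\mu_j^-(\theta-\bar k)$;
\item[(ii)] $\cP_{j+1}(J',\theta')$ holds if $J'\Subset I$ and $0<\theta'<\min_{\overline{J'}}\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p=9+j$ and fix $0<\theta_1<\theta-\bar k$. Consider an admissible $\eps_1$-chain up to level $j$ with peaks at finitely many given points of $J$. For small $\eps_1$ the peak squares $B$ are disjoint and lie over $J$. For such a square, with parameter $R$, let $\hat B=\{(g_j(r),x):(r,x)\in B\}$. This is a rectangle whose sides are comparable to $R^p$.

We first observe the following, for small $\eps_1$. \emph{If $F$ vanishes outside the rectangles $\hat B$ and $|F|\le e^{\theta_1/R}$ on each of them, then $F=\cT_j(d_jZ_j)$ with $|d_j|\le Me^{-k_j/r}$.} Indeed, set
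\[
d_j(r,x)=\frac{g_j'(r)F(g_j(r),x)}{Z_j(r,x)}
\]
on the squares, and $d_j=0$ elsewhere. On $B$ we have $r\ge R$, so
\[
|d_j|\le\|g'\|_\infty e^{(\theta_1-\theta)/R}\le Me^{-\bar k/R}\le Me^{-k_j(x)/r}.
\]

(i) Choose $\theta_1$ as above and $0<\mu<\mu_j^-$ so that $\theta'<\mu\theta_1$. Given $X\subset J$ and $\eps$, take a chain with peaks at the points of $X$ and with $\eps_1$ very small. Then $g_j(R)\ge\mu R$ for every square. Let $\chi_B\in C_c^\infty(\hat B)$ equal $1$ on the concentric rectangle of half the size, with $|P_{j+1}\chi_B|\le CR^{-2p}$. Put
\[
Z_{j+1}=\sum_Be^{\theta'/g_j(R)}\chi_B .
\]
On $\hat B$ we have $|P_{j+1}Z_{j+1}|\le CR^{-2p}e^{\theta'/(\mu R)}\le e^{\theta_1/R}$. By the observation, $Z_{j+1}$ extends the chain to an admissible $\eps$-chain.

The half-size rectangle starts at a time $R_1$ with $g_j(R)\le R_1\le CR$. It therefore contains the square of side $R_1^{p+1}$ at its lower left corner. On that square $Z_{j+1}\ge e^{\theta'/R_1}$, which is the required peak.

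(ii) Let $X\subset J'$ and $\eps$ be given. Lemma~\ref{lem:peak} gives $Z\in\cZ_\eps$ with $\|P_{j+1}Z\|\le\eps/2$ and with $(\theta',9,\eps)$-peaks at the points of $X$. Take $r_1>0$ below all the peak squares of $Z$. Apply Lemma~\ref{lem:runge} to $P_{j+1}$, $Z$, $J$, $r_1$ and $\eta=\eps/2$. This fixes $\xi_l$, $\gamma_l$ and $\eps'$.

Only now take an admissible $\eps_1$-chain up to level $j$, with peak squares $B_l$ at the points $\xi_l$. If $\eps_1$ is small, the rectangles $\hat B_l$ are allowed in Lemma~\ref{lem:runge}. Moreover $|\gamma_l|/|\hat B_l|\le e^{\theta_1/R}$, where $R$ is the parameter of $B_l$. By the observation,
\[
\sum_l\frac{\gamma_l}{|\hat B_l|}\mathbf 1_{\hat B_l}=\cT_j(d_jZ_j),\qquad |d_j|\le Me^{-k_j/r}.
\]
The function $Z_{j+1}=\tilde Z$ of Lemma~\ref{lem:runge} extends the chain to an admissible $\eps$-chain, and it has the same peaks as $Z$.
\end{proof}

\begin{proposition}\label{prop:chain}
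Under the assumptions of Theorem~\ref{thm:neg}, there are $J\Subset I$ and $\theta>\max_{\overline J}k_N$ such that $\cP_N(J,\theta)$ holds.
\end{proposition}
\begin{proof}
We prove the following claim by induction on $j\le N$: if $x\in I$ and $0<\theta<H_j^-(x)$, then $\cP_j(J,\theta)$ holds for some $J\ni x$. Since $k_j(x_j)<H_j^-(x_j)$ and $k_j$ is continuous, the claim at level $j$ provides a pair $(J_j,\theta_j)$ such that $\cP_j(J_j,\theta_j)$ holds and $\theta_j>\max_{\overline{J_j}}k_j$. For $j=N$ this is the proposition.

The case $j=0$ is Lemma~\ref{lem:peak}. Assume the claim at level $j<N$, and let $0<\theta'<H_{j+1}^-(x)$. If $\theta'<\Gamma(x)$, apply Lemma~\ref{lem:step}(ii) to $(J_j,\theta_j)$, with a small interval $J'\ni x$. Otherwise $\theta'<\mu_j^-(H_j^-(x)-k_j(x))$ by \eqref{rec}. Choose $\theta<H_j^-(x)$ close to $H_j^-(x)$, and a small interval $J\ni x$, so that $\cP_j(J,\theta)$ holds and $\theta'<\mu_j^-(\theta-\max_{\overline J}k_j)$. Then apply Lemma~\ref{lem:step}(i).
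\end{proof}

\subsection{Proof of the lack of null controllability}
Let $\Theta\in L^2((-\tau^*,0)\times I)$ and $y\in L^2((0,T)\times I)$, and set $y=\Theta$ for $t<0$. We call $(\Theta,y)$ a \emph{null pair} for $c$ if
\begin{equation}\label{null}
\int_0^T\!\!\int_Iy\,(-W_t-AW-bW)\,dx\,dt=\int_0^T\!\!\int_Ic\,y(g(t),x)\,W\,dx\,dt
\end{equation}
for all $W\in\cW(0,T)$ with compact support in $(0,T]\times[0,\alpha)$. These test functions see neither the control nor $y_0$. Hence every controlled trajectory with $y(T)=0$ restricts to a null pair.

We say that $c$ has \emph{cost at most $n$} if every $\Theta$ belongs to a null pair with $\|y\|_{L^2((0,T)\times I)}\le n\|\Theta\|$. Null pairs form a closed subspace. If every $\Theta$ belongs to one, then $c$ has finite cost by the open mapping theorem. It is therefore enough to show that the cost is infinite.

\begin{lemma}\label{lem:test}
Let $c$ have cost at most $n$, and let $\eps(1+\|g'\|_\infty)<\min\{\tau_*,t_N\}$. Every $\eps$-chain up to level $N$ with $d_j=c(t_j-\cdot)$ for $j<N$ satisfies
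\[
\|c(t_N-\cdot)Z_N\|\le(N+1)\|g'\|_\infty^{1/2}\,n\eps .
\]
\end{lemma}
\begin{proof}
Put $F=c(t_N-\cdot)Z_N$. Since $g(t_N)\le0$, we have $g(t_N-r)\in(-\tau^*,0)$ for $0<r<\eps$. Define $\Theta(g(t_N-r),x)=F(r,x)$ for these $r$, and $\Theta=0$ elsewhere. Then $\|\Theta\|\le\|g'\|_\infty^{1/2}\|F\|$. Let $(\Theta,y)$ be a null pair with $\|y\|_{L^2((0,T)\times I)}\le n\|\Theta\|$.

Set $W(t)=Z_j(t_j-t)$ on $(t_j-\eps,t_j]$ for $0\le j\le N$, and $W=0$ elsewhere. Since $Z_j(0)=0$ for $j\ge1$, $W$ is an allowed test function. With $y_j=y(t_j-\cdot)$, \eqref{null} and \eqref{transfer} give
\[
\|F\|^2=\langle y_0,P_0Z_0\rangle+\sum_{j=0}^{N-1}\big\langle y_{j+1},P_{j+1}Z_{j+1}-\cT_j(d_jZ_j)\big\rangle ,
\]
where $y_0$ stands here for $y(T-\cdot)$. The right-hand side involves $y$ only at positive times, so it is at most $(N+1)\eps n\|\Theta\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
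Let $\mathcal F_n$ be the set of $c\in\mathcal C$ with cost at most $n$.

The set $\mathcal F_n$ is closed. Indeed, let $c_l\in\mathcal F_n$ converge to $c$ in $L^1$, and fix $\Theta$. The corresponding functions $y^l$ have a weakly convergent subsequence. Since $|c_l|\le M$, we have $c_lW\to cW$ in $L^2$ for each $W$. Hence \eqref{null} and the bound on $y^l$ pass to the limit.

The set $\mathcal F_n$ has empty interior. Let $c^0\in\mathcal C$, and let $J$ and $\theta$ be given by Proposition~\ref{prop:chain}. Take an admissible $\eps$-chain up to level $N$ with a peak at a fixed point of $J$, and put $d_N=Me^{-k_N/r}$. Define $c^\eps=d_j(t_j-\cdot)$ on $(t_j-\eps,t_j)\times I$ for $0\le j\le N$, and $c^\eps=c^0$ elsewhere. Then $c^\eps\in\mathcal C$, and $c^\eps\to c^0$ in $L^1$ as $\eps\to0$. Integration over the peak square, whose parameter satisfies $R<\eps$, gives
\[
\|d_NZ_N\|\ge MR^{9+N}\exp\Big(\frac{\theta-\max_{\overline J}k_N}R\Big)\longrightarrow\infty\qquad(\eps\to0).
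\]
By Lemma~\ref{lem:test}, $c^\eps\notin\mathcal F_n$ for small $\eps$.

By Baire's theorem, $\mathcal G=\mathcal C\setminus\bigcup_n\mathcal F_n$ is a dense $G_\delta$ set. Its elements have infinite cost.
\end{proof}

The same test function gives explicit examples.

\begin{proposition}\label{prop:explicit}
Null controllability fails in each of the following cases:
\begin{enumerate}
\item[(i)] $T\le\tau(T)$, and $|c(t,x)|\ge e^{-k/(T-t)}$ near $(T,x_*)$ for some $x_*\in I$ and $0\le k<\Gamma(x_*)$;
\item[(ii)] $\tau$ is constant, $b=b(x)$, and $c=e^{-k/(T-t)}$ with $0\le k<L_I^2/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
In case (ii), choose $x_*\in I$ with $k<\Gamma(x_*)$. In both cases fix $k<k'<\theta<\Gamma(x_*)$, and let $Z_0$ be given by Lemma~\ref{lem:peak} for $P_0$ and $X=\{x_*\}$. In case (i) we have $N=0$, and $Z_0$ alone is an $\eps$-chain.

In case (ii), $P_j=P_0$ and $\cT_j$ is the identity. Put $\sigma_0=1$, $\sigma_{j+1}(r)=\int_0^rc(t_j-s)\sigma_j(s)\,ds$, and $Z_j=\sigma_jZ_0$. Then
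\[
P_0Z_{j+1}-c(t_j-\cdot)Z_j=\sigma_{j+1}P_0Z_0,\qquad 0\le\sigma_{j+1}\le1,
\]
so we obtain an $\eps$-chain. For $j\ge1$, $c(t_j-\cdot)$ is bounded below by a positive constant. Restrict each integral to $((1-\eta)r,r)$, with $\eta>0$ small and fixed. This gives $c(t_N-r)\sigma_N(r)\ge e^{-k'/r}$ for small $r$.

In both cases $\|c(t_N-\cdot)Z_N\|\ge R^9e^{(\theta-k')/R}\to\infty$ as $\eps\to0$. By Lemma~\ref{lem:test}, the cost is infinite.
\end{proof}

\section{Boundary control by extension}\label{sec:bd}
\begin{proof}[Proof of Theorem~\ref{thm:bd}]
For the positive part we use the extension argument of \cite{AFM}, with the control region placed next to $x=1$. By \cite[Lemma~4.1]{AFM}, $a$ extends to a coefficient on $[0,2]$ with the same type of degeneracy. Extend $b$, $c$, $y_0$ and $\Theta$ by zero, and take $\omega=(1,3/2)$. The rescaling of $(0,2)$ to $(0,1)$ does not change $L_I$, $\rho$ or $\Gamma$.

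The uncontrolled intervals are now $(0,1)$ and $(3/2,2)$. On the first, the assumption of Theorem~\ref{thm:pos} is the one we have made. On the second $c=0$, so it holds with a large constant $k_0$. We obtain a controlled solution $\tilde y$ with $\tilde y(T)=0$. Its restriction to $Q$ solves the boundary problem with $v=\tilde y(\cdot,1)$. Since $a(1)>0$, the trace inequality and (F1) give $\|v\|_{L^2(0,T)}\le C\|(y_0,\Theta)\|_{M_\tau}$.

For the negative part, let $y\in L^2(Q)$ be a solution of the boundary problem, in the variational or the transposition sense, with $y(T)=0$. The test functions in \eqref{null}, with $\alpha=1$, vanish near $x=1$. Hence $v$ does not appear in the weak formulation, and $(\Theta,y)$ is a null pair. Section~\ref{sec:neg} now applies without change.
\end{proof}

\section{Conclusion}
For the degenerate equations considered here, decay of the delayed coefficient like $\exp(-k/(T-t))$ guarantees null controllability when $k>L_I^2/4$ on each uncontrolled interval, and no smaller constant does. The decay can be moved to any positive time of the orbit of $T$, with a rate that depends on the slopes of $g$ along the orbit. The critical rates have been identified for nondecreasing delays, and for constant rates when the delay is left differentiable. The equality cases remain open, as does the range between $H_j^-$ and $H_j^+$ when these thresholds differ.

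\end{document}
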